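\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks[4]

\title{Convergence analysis of dynamical systems for optimization\\ by volumes of sublevel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the system $\ddot x+rt^{-\alpha}\dot x+\nabla f(x)=0$, $0<\alpha\le1$, minimizes a strongly convex function on $\R^n$.
Tabei--Tanaka (2026) have proved the rate $\OO(\e^{-\gamma A(t)})$ with $\gamma=2/3$, where $A$ is the integral of the damping coefficient.
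For a finite condition number $\kappa$, Lyapunov arguments based on flatness add at most $\frac49\kappa^{-1/2}$ to this exponent.
Using the finiteness of the dimension, we obtain a strictly larger exponent for every $n$ and every $\kappa>1$.
For $n\ge3$, an estimate of the volumes of the sublevel sets of $f$ gives
$\gamma=\frac23+c_n\kappa^{-(n-2)/(2n-2)}/(1+\log\kappa)$.
For $n\ge16$, we show that this is optimal up to the value of $c_n$.
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be a function with minimizer $x_*$ and minimum $f_*$.
Our subject is the speed at which continuous-time models of optimization methods drive $f$ to $f_*$.

Momentum methods are modeled by second-order ordinary differential equations. The one treated here is
\begin{equation}\label{eq:ode}
\ddot x+a(t)\dot x+\nabla f(x)=0,\qquad a(t)=\frac{r}{t^\alpha}\quad(r>0,\ 0<\alpha\le1).
\end{equation}
For $\alpha=1$ it describes Nesterov's accelerated gradient method \cite{SBC}.
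With $A(t)=\int_1^ta(s)\dd s$, we look for large exponents $\gamma>0$ such that
\begin{equation}\label{eq:rate}
f(x(t))-f_*=\OO\bigl(\e^{-\gamma A(t)}\bigr).
\end{equation}
This rate is $\OO(\e^{-\gamma\frac{r}{1-\alpha}t^{1-\alpha}})$ for $\alpha<1$ and $\OO(t^{-\gamma r})$ for $\alpha=1$.

The simplest Lyapunov function of \eqref{eq:ode} is its energy.

\begin{dfn}[Energy]
The energy of a solution is $E(t)=f(x(t))-f_*+\frac12\|\dot x(t)\|^2$. It satisfies $\dot E=-a\|\dot x\|^2$.
\end{dfn}

A rate can be read off from the times at which $E$ passes successive levels.

\begin{lem}\label{lem:basic}
Let $t_j\to\infty$ satisfy $E(t_j)=\e^{-j}$ for the integers $j\ge j_0$, and put $\Delta_j=A(t_{j+1})-A(t_j)$.
If $\limsup_{J\to\infty}J^{-1}\sum_{j=j_0}^J\Delta_j<1/\gamma$, then \eqref{eq:rate} holds.
\end{lem}

\begin{proof}
On $[t_j,t_{j+1}]$ we have $\gamma A(t)\le j+\OO(1)$ and $f(x(t))-f_*\le\e^{-j}$.
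\end{proof}

For strongly convex $f$ and $\alpha=1$, the exponent $\gamma=2/3$ is due to Su--Boyd--Cand\`es \cite{SBC} and Attouch--Chbani--Peypouquet--Redont \cite{ACPR}.
Tabei--Tanaka \cite[Theorems 1 and 2]{TT} have recently obtained it for all $0<\alpha\le1$ with Lyapunov functions found by computer.
Quadratic functions have the exponent $1$ \cite{CEG}, but strong convexity alone allows nothing beyond $2/3$ (see \cite{ADR} and Remark~\ref{rem:last}).

Larger exponents have been derived from the flatness condition
\begin{equation}\label{eq:flat}
\langle\nabla f(y),y-x_*\rangle\ge(1+q)(f(y)-f_*),
\end{equation}
which appears in Cabot--Engler--Gadat \cite{CEG}.
Under \eqref{eq:flat}, Aujol--Dossal--Rondepierre \cite{ADR} obtain the exponent $2(1+q)/(3+q)$ for $\alpha=1$, and Sebbouh--Dossal--Rondepierre \cite{SDR} obtain all smaller exponents for $\alpha<1$.
If $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz and $\kappa=L/\mu$, then \cite[Lemma 2.6]{ADR} gives $q=1/(4\kappa)$.

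This approach has a limit, however. The largest $q$ valid for all such functions is $\kappa^{-1/2}$ (Remark~\ref{rem:flat}), and the corresponding exponent is
\begin{equation}\label{eq:gamma0}
\gamma_0(\kappa)=\frac{2(1+\kappa^{-1/2})}{3+\kappa^{-1/2}}\le\frac23+\frac49\kappa^{-1/2}.
\end{equation}
Condition \eqref{eq:flat} looks at one point at a time and does not involve the dimension.
The recent exact worst-case analyses for constant momentum by Pokutta--Stellato \cite{PS} and Pasechnyuk-Vilensky--Tak\'a\v c \cite{PT} also leave the dimension unrestricted.

In this paper, we show that a function on $\R^n$ cannot be close to the worst case of \eqref{eq:flat} at all energy levels.
Our main result (Theorem~\ref{thm:main}) is that, for $n\ge3$, the rate \eqref{eq:rate} holds with
\begin{equation}\label{eq:gamma}
\gamma=\frac23+c_n\frac{\kappa^{-\beta_n}}{1+\log\kappa},\qquad \beta_n=\frac{n-2}{2(n-1)}<\frac12 .
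\end{equation}
The gain over $2/3$ thus exceeds that in \eqref{eq:gamma0} by a power of $\kappa$. For example, $\beta_3=1/4$.
For $n\le2$ the gain decays more slowly than any power of $\kappa$.
We also prove that $\gamma_0(\kappa)$ is strictly exceeded for every $n$ and every $\kappa>1$ (Theorem~\ref{thm:strict}).
Finally, for each $n\ge16$ we construct trajectories showing that both the power and the logarithm in \eqref{eq:gamma} are optimal (Theorem~\ref{thm:sharp}).
We work with the following class.

\begin{dfn}[Condition number]\label{dfn:class}
Let $0<\mu\le L$. A differentiable function $f$ has condition number at most $\kappa=L/\mu$ if $f-\frac\mu2\|\cdot\|^2$ is convex and
\begin{equation}\label{eq:upper}
f(y)-f_*\le\frac L2\|y-x_*\|^2\quad\text{for all $y$ near $x_*$}.
\end{equation}
\end{dfn}

\noindent
Every $\mu$-strongly convex function whose gradient is $L$-Lipschitz near $x_*$ is of this kind.
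Solutions of \eqref{eq:ode} are understood to be of class $\mathrm C^2$ on $(0,\infty)$.
We often use that $|\dot a|\le a^2/r$ for $t\ge1$.

\section{Dynamical system $\ddot x+\frac{r}{t^\alpha}\dot x+\nabla f=0$: improved rates}

In this section $f$ is as in Definition~\ref{dfn:class}, with $x_*=0$ and $f_*=0$, and $x\not\equiv0$ solves \eqref{eq:ode}.
The word ``large'' and the symbols $\OO$ and $\oo$ may depend on $f,x,r,\alpha,\mu,L$.
We write $g(t)=\nabla f(x(t))$, $k=\log\kappa$ and
\[
D(y)=\langle\nabla f(y),y\rangle-f(y).
\]
Strong convexity gives, for all $y$ and $z$,
\begin{equation}\label{eq:D}
\min\{f(y),D(y)\}\ge\frac\mu2\|y\|^2,\qquad \langle\nabla f(y),z\rangle\le f(z)+D(y).
\end{equation}

The quantity $D$ would vanish if the graph of $f$ were a cone.
We first show that the gain over $2/3$ is governed by an average of $D/E$.
When this average is small, the sublevel sets shrink in proportion to the level in some direction.
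Their volume, which is of order $(\text{level})^{n/2}$, limits how often this can happen.
The first step uses the derivative of $\langle x,\dot x\rangle$, as in \cite{CEG}.

\begin{lem}\label{lem:average}
Times $t_j$ as in Lemma~\ref{lem:basic} exist.
Let $\nu_j$ be the measure $a(t)\dd t/E(t)$ on $[t_j,t_{j+1}]$, and let $\eta_j=\int D(x)\dd\nu_j$. As $j\to\infty$,
\begin{align}
\Delta_j&=\frac32-\eta_j+\oo(1), & \int f(x)\dd\nu_j&=\Delta_j-\frac12,\label{eq:av1}\\
\int\langle g,x\rangle\dd\nu_j&=1+\oo(1), & \int g\dd\nu_j&=\oo(\e^{j/2}).\label{eq:av2}
\end{align}
For large $j$, the mass of $\nu_j$ is at most $5\e^j$, and $\eta_j\ge1/(3\kappa)$.
\end{lem}

\begin{proof}
Since $-2aE\le\dot E\le0$, the energy never vanishes. From \eqref{eq:ode} and $\|x\|^2+\|\dot x\|^2=\OO(E)$ we get
\begin{equation}\label{eq:virial}
\frac{\mathrm d}{\mathrm dt}\frac{a\langle x,\dot x\rangle}{E}=\frac aE\bigl(\|\dot x\|^2-\langle g,x\rangle\bigr)+\OO(a^2),\qquad
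\frac{\mathrm d}{\mathrm dt}\frac{a\dot x}{E}=-\frac{ag}{E}+\OO(a^2E^{-1/2}).
\end{equation}
Insert $\langle g,x\rangle=D(x)+E-\frac12\|\dot x\|^2$ in the first identity and integrate. For $1\le s\le t$ this gives
\[
A(t)-A(s)+\int_s^t\frac{aD(x)}{E}=\frac32\log\frac{E(s)}{E(t)}+\OO\bigl(a(s)(1+A(t)-A(s))\bigr).
\]
Fixing a large $s$ and letting $t\to\infty$, we see that $E(t)\to0$, so the times $t_j$ exist.
The choice $[s,t]=[t_j,t_{j+1}]$ shows that $\Delta_j$ is bounded and gives the first formula in \eqref{eq:av1}.
The second one follows from $\int\|\dot x\|^2\dd\nu_j=1$.
Together they give the first formula in \eqref{eq:av2}. The last formula comes from integrating the second identity in \eqref{eq:virial}.

The mass of $\nu_j$ is at most $\e^{j+1}\Delta_j\le5\e^j$ for large $j$.
Finally, $f\le\kappa D$ near $0$ by \eqref{eq:upper} and \eqref{eq:D}, so that $1+\oo(1)\le(1+\kappa)\eta_j$.
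\end{proof}

For $s\in\R$, let $K_s$ be the convex hull of $\{\pm y:f(y)\le\e^{-s}\}$.
Let $|\cdot|_s$ be the norm with unit ball $\e^sK_s$, and let $v(s)=\log\vol K_s$.
For $s\le s'$, convexity gives $\e^{s-s'}K_s\subset K_{s'}\subset K_s$, and hence
\begin{equation}\label{eq:mono}
\e^{s-s'}|y|_s\le|y|_{s'}\le|y|_s,\qquad 0\le v(s)-v(s')\le n(s'-s).
\end{equation}
For large $s$, the set $K_s$ lies between the Euclidean balls of radii $\sqrt{2\e^{-s}/L}$ and $\sqrt{2\e^{-s}/\mu}$. Therefore
\begin{equation}\label{eq:balls}
|y|_s\le\sqrt{L/2}\,\e^{-s/2}\|y\|,\qquad v(s)=-\frac{ns}2+\OO(1).
\end{equation}

The next lemma turns a small value of $\eta_j$ into a vector whose norm decreases only by a bounded factor over a long range of levels. We put $c_0=1/(80n)$.

\begin{lem}\label{lem:direction}
Let $s$ be large, $b\ge3$ and $\eta_{\lfloor s\rfloor}\le\e^{-b}$. Then some $\xi_s\in\R^n$ satisfies
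\[
|\xi_s|_s\le1,\qquad |\xi_s|_{s+b}\ge c_0,\qquad \|\xi_s\|\le4\mu^{-1/2}\e^{(s-b)/2}.
\]
\end{lem}

\begin{proof}
Put $j=\lfloor s\rfloor$ and consider the seminorm $\Phi(y)=\int|\langle g,y\rangle|\dd\nu_j$.
Suppose that $f(y)\le\e^{-j-b}$. The identity $|z|=2\max\{z,0\}-z$, together with \eqref{eq:D} and Lemma~\ref{lem:average}, gives
\[
\Phi(y)\le2(5\e^{-b}+\eta_j)+\oo(1)\e^{-b/2}\le13\e^{-b}.
\]
In the last step we used $\e^{-b}\ge\eta_j\ge1/(3\kappa)$. The bound extends to $K_{j+b}$, so
\begin{equation}\label{eq:Phi}
\Phi(y)\le13\e^j|y|_{j+b}\qquad(y\in\R^n).
\end{equation}

Let $B=\{y:f(y)\le\e^{-j},\ \|y\|^2\le16\e^{-j-b}/\mu\}$.
If $t\in[t_j,t_{j+1}]$ and $x(t)\notin B$, then $D(x)\ge8\e^{-j-b}\ge8\e^{-b}f(x)$.
Since $\langle g,x\rangle=f(x)+D(x)$, such times contribute at most $(\e^b/8+1)\eta_j\le1/4$ to $\int\langle g,x\rangle\dd\nu_j$.
By \eqref{eq:av2}, the times with $x(t)\in B$ contribute at least $1/2$.

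Choose $y_1,\dots,y_n\in B$ maximizing $|\det(y_1,\dots,y_n)|$.
By Cramer's rule, every point of $B$ is a linear combination of these vectors with coefficients in $[-1,1]$.
Hence $\sum_i\Phi(y_i)\ge1/2$, and $\Phi(y_i)\ge1/(2n)$ for some $i$.
Put $\xi_s=\e^jy_i$. Then $|\xi_s|_j\le1$ and $\|\xi_s\|\le4\mu^{-1/2}\e^{(j-b)/2}$, while \eqref{eq:Phi} gives $|\xi_s|_{j+b}\ge1/(26n)$.
The claim now follows from \eqref{eq:mono} and $26\e<80$.
\end{proof}

One such direction makes $v$ decrease at unit speed, but by \eqref{eq:balls} it cannot last forever.
When it is replaced, the old and the new direction shrink together for a while.
This overlap is the source of the term $b$ in the following key estimate.

\begin{lem}\label{lem:volume}
For every $R\ge1$ there is $C_1>0$, depending only on $n$ and $R$, with the following property.
Let $b\ge3$ and $\max\{0,k-2b\}\le u\le Rb$, and let $s_0-b$ be large.
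If $\eta_j\le\e^{-b}$ for all integers $j\in[s_0-b-1,s_0+u]$, then
\[
v(s_0)-v(s_0+u)\ge u+b-C_1 .
\]
\end{lem}

\begin{proof}
In this proof $C$ denotes constants depending only on $n$ and $R$.
Put $I=[s_0-b,s_0+u]$. The intervals $[s,s+b]$ with $s\in I$ are called \emph{windows}, and Lemma~\ref{lem:direction} provides $\xi_s$ for each of them.
An interval $[s^-,s^+]\subset[s_0-b,\infty)$ is called \emph{$M$-conical} if it has a \emph{witness} $\zeta\in\R^n$, meaning that
\[
|\zeta|_{s^-}\le1,\qquad|\zeta|_{s^+}\ge\e^{-M},\qquad\|\zeta\|\le4\mu^{-1/2}\e^{(s^--b)/2}.
\]
In this case \eqref{eq:balls} gives $\e^{-2M}\le8\kappa\,\e^{s^--s^+-b}$, and so
\begin{equation}\label{eq:length}
s^+-s^-\le k-b+2M+3\le u+b+2M+3.
\end{equation}
Let $N(M)$ be the least number of $M$-conical intervals such that every window lies in one of them.

\emph{Step 1: a bound for $N(M_0)$, where $M_0=\log(2/c_0)$.}
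Split $I$ into at most $R+2$ intervals of length at most $b$. Consider one of them, with right endpoint $\bar s$.
Its vectors $\xi_s$ lie in the unit ball of $|\cdot|_{\bar s}$.
This ball can be partitioned into at most $(1+8/c_0)^n$ sets of $|\cdot|_{\bar s}$-diameter at most $c_0/2$.
Classify the points $s$ by the set containing $\xi_s$.
If $s$ and $s'$ are in the same class, then $s'+b\ge\bar s$ gives
\[
|\xi_s|_{s'+b}\ge|\xi_{s'}|_{s'+b}-|\xi_s-\xi_{s'}|_{\bar s}\ge c_0/2 .
\]
Let $s^-$ be the infimum and $s^+-b$ the supremum of the class.
The norms depend continuously on the index by \eqref{eq:mono}.
Hence a limit point of $\xi_s$, along a sequence in the class tending to $s^-$, is a witness for $[s^-,s^+]$ with $M=M_0$.
It follows that $N(M_0)\le N_0$ for an integer $N_0$ depending only on $n$ and $R$.

\emph{Step 2: choice of the intervals.}
Define $M_{l+1}=N_0M_l+\log(2\cdot N_0!)$.
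The numbers $N(M_l)\in\{1,\dots,N_0\}$ are non-increasing, so $N(M_l)=N(M_{l+1})$ for some $l<N_0$.
Put $M=M_l$ and $M'=M_{l+1}$; both are at most $C$.
Take a family of $N(M)$ intervals $[s_i^-,s_i^+]$ as in the definition of $N(M)$, with witnesses $\zeta_i$.
None of them contains another, so we may order them so that both endpoints increase with $i$. Then
\begin{equation}\label{eq:triangular}
|\zeta_i|_{s_{i'}^+}<\e^{-M'}\qquad(i<i').
\end{equation}
Otherwise $[s_i^-,s_{i'}^+]$ would be $M'$-conical and could replace two members of the family, contrary to $N(M')=N(M)$.

\emph{Step 3: overlapping intervals give independent directions.}
Suppose that $[s,s']$ lies in $m$ members of the family. We claim that
\begin{equation}\label{eq:m}
v(s)-v(s')\ge m(s'-s)-C .
\end{equation}
This is clear for $m=0$. Otherwise, for each of these members choose a linear functional $\ell_i$ with $|\ell_i(y)|\le|y|_{s_i^+}$ for all $y$ and $\ell_i(\zeta_i)\ge\e^{-M}$.
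The entries of the $m\times m$ matrix $(\ell_{i'}(\zeta_i))$ have modulus at most $1$, because $s_i^-\le s_{i'}^+$.
By \eqref{eq:triangular}, its determinant is at least
\[
\e^{-mM}-m!\,\e^{-M'}\ge\tfrac12\e^{-N_0M}.
\]
So its inverse is bounded by $C$. These $\zeta_i$ therefore span an $m$-dimensional space, and every $y=\sum_iz_i\zeta_i$ in it satisfies
\[
|y|_s\le\sum_i|z_i|\le C\max_i|\ell_i(y)|\le C|y|_{s'} .
\]
On all of $\R^n$ we have $|y|_s\le\e^{s'-s}|y|_{s'}$.
By John's theorem, each of the two norms is within a factor $\sqrt n$ of a Euclidean norm.
Diagonalize these Euclidean norms simultaneously.
By the min--max principle, $m$ of their $n$ principal ratios are at most $C$, and the others are at most $C\e^{s'-s}$.
Thus $\vol(\e^{s'}K_{s'})\le C\e^{(n-m)(s'-s)}\vol(\e^sK_s)$, which is \eqref{eq:m}.

\emph{Step 4: counting.}
Put $I'=[s_0,s_0+u+2M+3]$. Cut $I'$ at the points $s_i^\pm$, and add \eqref{eq:m} over the at most $2N_0+1$ pieces. With \eqref{eq:mono} we obtain
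\[
v(s_0)-v(s_0+u)\ge\sum_i\operatorname{length}\bigl([s_i^-,s_i^+]\cap I'\bigr)-C .
\]
By minimality each member contains a window, so it splits into a head $[s_i^-,s_i^+-b]$ and a tail $[s_i^+-b,s_i^+]$.
The heads cover $I$, and hence contribute at least $u$ to the sum.
For each $\tau\in[0,b]$, the point $s_0-\tau$ lies in some head.
That head has length at most $u+2M+3$ by \eqref{eq:length}, so its index satisfies $s_i^+-b+\tau\in I'$.
The tails therefore contribute
\[
\int_0^b\#\{i:s_i^+-b+\tau\in I'\}\dd\tau\ge b .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Let $f:\R^n\to\R$ have condition number at most $\kappa$, and let $x(t)$ solve \eqref{eq:ode}.
If $n\ge3$, then
\[
f(x(t))-f_*=\OO\bigl(\e^{-\gamma A(t)}\bigr),\qquad
\gamma=\frac23+c_n\frac{\kappa^{-\frac{n-2}{2(n-1)}}}{1+\log\kappa},
\]
where $c_n>0$ depends only on $n$.
If $n\le2$, the same rate holds with $\gamma=\frac23+c_\delta\kappa^{-\delta}$ for every $\delta\in(0,1)$, where $c_\delta>0$ depends only on $\delta$.
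\end{thm}

\begin{proof}
By increasing $L$, we may assume that $\kappa$ exceeds any given constant depending on $n$ (or on $\delta$). This affects only the value of $c_n$ (or $c_\delta$).

Let $n\ge3$, and put $u=k/(n-1)$ and $b=\beta_nk$. Then
\[
u=k-2b,\qquad u+b=\frac{nu}{2},\qquad u\le2b .
\]
Take $C_1$ from Lemma~\ref{lem:volume} with $R=6$, and put $C_2=C_1+1$.
We may assume that $b\ge6$ and $b+C_2+1\le k$. For large integers $i$, define
\[
G_i=v(iu)-v((i+1)u),\qquad z_i=\e^b\max\{\eta_j:|j-iu|\le k\}.
\]
We claim that, with $C_3=C_2\e^{C_2}+2n$,
\begin{equation}\label{eq:block}
G_i\ge\frac{nu}2+1-C_3z_i .
\end{equation}
If $z_i\le\e^{-C_2}$, this follows from Lemma~\ref{lem:volume} with $s_0=iu$ and $(b+C_2,u)$ in place of $(b,u)$.
Otherwise put $d=\max\{0,\log z_i\}\le z_i$.
If $d\le b/2$, then Lemma~\ref{lem:volume} applies to $(b-d,u+2d)$, and with \eqref{eq:mono} it gives
\[
G_i\ge\frac{nu}2-C_1-2nd .
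\]
If $d>b/2$, this inequality holds because its right-hand side is negative.
Since $C_2+2nd\le C_3z_i$ when $z_i>\e^{-C_2}$, we have proved \eqref{eq:block}.

By \eqref{eq:balls}, the arithmetic means of the $G_i$ tend to $nu/2$.
Hence the means of the $z_i$ have lower limit at least $1/C_3$.
Each $j$ occurs in the definition of at most $2k/u+1$ of the $z_i$. Therefore
\begin{equation}\label{eq:eta}
\liminf_{J\to\infty}\frac1J\sum_{j=j_0}^J\eta_j\ge\frac{\e^{-b}}{C_3(2k+u)}\ge\bar\eta:=\frac{\e^{-b}}{3C_3k}.
\end{equation}
As $(\frac23+\frac49\bar\eta)(\frac32-\bar\eta)<1$, Lemma~\ref{lem:basic} and \eqref{eq:av1} give \eqref{eq:rate} with $\gamma=\frac23+\frac49\bar\eta$.
This proves the case $n\ge3$, because $\e^{-b}=\kappa^{-\beta_n}$.

For $n\le2$, take $u=k$, $b=\delta k/2$ and $R=2/\delta$, and assume that $b\ge\max\{3,C_1+1\}$.
Define $G_i$ and $z_i$ as before. If $z_i\le1$, Lemma~\ref{lem:volume} gives $G_i\ge u+1\ge nu/2+1$.
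Since always $G_i\ge0$, inequality \eqref{eq:block} holds with $C_3=k+1$.
Then \eqref{eq:eta} holds with $\bar\eta=\kappa^{-\delta/2}/(3k(k+1))$, and we conclude in the same way.
\end{proof}

Theorem~\ref{thm:main} improves on \eqref{eq:gamma0} once $\kappa$ is large in terms of $n$.
A packing argument covers the other values of $\kappa$.
Suppose now that $\nabla f$ is $L$-Lipschitz with $L>\mu$, and put $q=\kappa^{-1/2}$ and $\lambda=\sqrt{\mu L}$.
After completing a square, the interpolation inequality of Taylor--Hendrickx--Glineur \cite{THG} reads
\begin{equation}\label{eq:interp}
f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\frac{q}{1+q}\langle w,z-y\rangle+\frac{\|w-\lambda(z-y)\|^2}{2(L-\mu)},
\end{equation}
where $w=\nabla f(z)-\nabla f(y)$. Taking $z=0$, we find that
\begin{equation}\label{eq:S}
S(y):=D(y)-qf(y)\ge\frac1{2L}\|\nabla f(y)-\lambda y\|^2 .
\end{equation}

\begin{lem}\label{lem:shell}
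There are $\delta>0$ and an integer $m$, depending only on $n$ and $\kappa$, such that any $m$ consecutive integers include a $j$ for which $S\ge\delta f$ on the whole set $\Sigma_j=\{y:\e^{-j-3}\le f(y)\le\e^{-j}\}$.
\end{lem}

\begin{proof}
Let $\delta\le1$, and let $C$ denote constants depending only on $\kappa$. If $S(y)\le\delta f(y)$, then \eqref{eq:S} gives
\[
\|\nabla f(y)-\lambda y\|\le C\sqrt\delta\,\lambda\|y\|,\qquad
\bigl|(1+q)f(y)-\lambda\|y\|^2\bigr|\le C\sqrt\delta\,\lambda\|y\|^2 .
\]
Suppose that $y$ and $z$ both have this property and $\|z\|\le\|y\|$.
Drop the last term of \eqref{eq:interp} and multiply by $(1+q)/\lambda$. We get
$\|z\|^2\ge q\|z\|^2+(1-q)\langle y,z\rangle-C\sqrt\delta\|y\|^2$, and thus
\begin{equation}\label{eq:angle}
\langle y,z\rangle\le\|z\|^2+C\sqrt\delta\,\|y\|^2 .
\end{equation}

For $y\in\Sigma_j$ and $z\in\Sigma_{j+l}$ we have $\e^{-l-3}/\kappa\le\|z\|^2/\|y\|^2\le\kappa\e^{3-l}$.
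Fix an integer $d$ with $\kappa\e^{3-d}\le1/16$, and put $m=3^nd+1$.
Assume that each of $\Sigma_j,\Sigma_{j+d},\dots,\Sigma_{j+3^nd}$ contains a point with $S<\delta f$.
If $\delta$ is small in terms of $n$ and $\kappa$, then \eqref{eq:angle} shows that any two of these points form an angle with cosine at most $1/2$.
Normalizing them gives $3^n+1$ unit vectors at mutual distance at least $1$.
This is impossible, since a ball of radius $3/2$ contains at most $3^n$ disjoint open balls of radius $1/2$.
\end{proof}

\begin{thm}\label{thm:strict}
For every $n\ge1$ and $\kappa>1$ there is $\gamma>\gamma_0(\kappa)$, depending only on $n$ and $\kappa$, with the following property.
If $f:\R^n\to\R$ is $\mu$-strongly convex and $\nabla f$ is $\kappa\mu$-Lipschitz, then every solution of \eqref{eq:ode} satisfies \eqref{eq:rate}.
\end{thm}

\begin{proof}
By \eqref{eq:av1},
\[
\Delta_j=\frac1{\gamma_0}-\frac1{1+q}\int S(x)\dd\nu_j+\oo(1)\le\frac1{\gamma_0}+\oo(1).
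\]
Let $j$ be a large index given by Lemma~\ref{lem:shell}, and suppose that $\Delta_j>1$.
Then $\int f(x)\dd\nu_j>1/2$, and the times with $x(t)\notin\Sigma_j$ contribute at most $5\e^{-3}<1/4$ to this integral.
Hence $\int S(x)\dd\nu_j\ge\delta/4$.
So at least one of any $m$ consecutive indices satisfies $\Delta_j\le\max\{1,1/\gamma_0-\delta/8\}+\oo(1)$.
Since $1/\gamma_0>1$, Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\begin{rem}\label{rem:flat}
By \eqref{eq:S}, condition \eqref{eq:flat} holds with $q=\kappa^{-1/2}$. No larger $q$ is valid for the whole class, even for $n=1$.
Indeed, let $f(0)=f'(0)=0$, with $f''(y)=L$ for $|y|<q/(1+q)$ and $f''(y)=\mu$ for larger $|y|$. Then $f'(1)=Lq=(1+q)f(1)$.
\end{rem}

\section{Dynamical system $\ddot x+\frac{r}{t^\alpha}\dot x+\nabla f=0$: slow trajectories}

We now show that the gain in Theorem~\ref{thm:main} has the right order.
Let $n\ge16$, and let $\kappa$ be large in terms of $n$.
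We may take $\mu=1$. Indeed, if $x$ solves \eqref{eq:ode}, then $x(\sqrt\mu\,t)$ solves it with $\mu f$ and $r\mu^{(1-\alpha)/2}$ in place of $f$ and $r$, and it has the same exponent.

As in \cite{PS,PT}, we prescribe a curve first and fit the objective function to it afterwards.
Our curve hands its energy from one coordinate to the next, always to one along which $f$ is nearly conical.
The idea of changing the average energy balance by switching between families of periodic orbits is due to Gelfreich--Turaev \cite{GT}.
The remaining coordinates perform small oscillations, which keep the curve away from itself.

For the fitting we use Whitney's extension theorem in the following form \cite[Chapter VI]{Stein}.
Let $h_0:\Gamma\to\R$ and $h_1:\Gamma\to\R^n$ be bounded by $M$ on a set $\Gamma\subset\R^n$, and suppose that for all $y,z\in\Gamma$
\begin{equation}\label{eq:whitney}
\|h_1(z)-h_1(y)\|\le M\|z-y\|,\qquad |h_0(z)-h_0(y)-\langle h_1(y),z-y\rangle|\le M\|z-y\|^2 .
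\end{equation}
Then some $h\in\mathrm C^1(\R^n)$ satisfies $h=h_0$ and $\nabla h=h_1$ on $\Gamma$ and has a $CM$-Lipschitz gradient, where $C$ depends only on $n$.

Put $\rho=\kappa^{1/(2n-2)}$ and $\Lambda=\rho^n$, so that $\Lambda/\kappa=\rho^2/\Lambda=\kappa^{-\beta_n}$. We may assume that $\Lambda>4$.
Fix a smooth nonzero function $\psi:\R\to[0,1]$ supported in $[1/2,1]$. Define an even $\mathrm C^1$ function $\phi$ by
\[
\phi(0)=\phi'(0)=0,\qquad\phi''(y)=2+\frac\kappa2\sum_{m\in\Z}\psi(\Lambda^m|y|)\quad(y\ne0).
\]
Then $2\le\phi''\le\kappa-1$ and $\phi(\Lambda y)=\Lambda^2\phi(y)$.

For $w>0$, the solution of $\ddot y+\phi'(y)=0$ with $y(0)=0$ and $\dot y(0)=\sqrt{2w}$ is periodic and has energy $w$.
Let $1/\omega(w)$ be its least period, and write it as $Y(w,\omega(w)t)$, so that $Y(w,\cdot)$ has period $1$.
Let $W(w)\in(0,2w]$ be the time average of $\dot y^2$.
Replacing $w$ by $\Lambda^2w$ multiplies $Y$, $\omega$ and $W$ by $\Lambda$, $1$ and $\Lambda^2$, respectively.

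\begin{lem}\label{lem:osc}
These functions have the following properties.
\begin{enumerate}
\item[(i)] $\omega$ and $W$ are smooth, and $Y$ is $\mathrm C^2$ with locally Lipschitz second derivatives.
\item[(ii)] With $w_*=\phi(\Lambda/2)$ and an absolute constant $C_0>0$,
\[
\int_{w_*/\rho^2}^{w_*}\frac{\mathrm dw}{W(w)}\ge3\log\rho-C_0\kappa^{-\beta_n}.
\]
Moreover, $\omega$ is not constant.
\item[(iii)] For fixed $w$, the plane curve $P_w(\theta)=(Y(w,\theta),Y(w,\theta+\frac14))$ satisfies $\max\|P_w\|\le2\min\|P_w\|$, and
$\|P_w(\theta)-P_w(\theta')\|\ge c\dist(\theta-\theta',\Z)$ for some $c>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The time needed to reach $y$ is $\int_0^y(2w-2\phi(z))^{-1/2}\dd z$.
On $\{\phi(y)<w\}$ this function of $(w,y)$ has locally Lipschitz second derivatives and a positive $y$-derivative, and it is smooth where $y\neq0$.
By inversion, the solution has the stated regularity in $(w,t)$ near $t=0$ and is smooth for small $t>0$.
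It stays smooth as long as $y>0$, because $\phi$ is smooth there.
The quarter period is a simple zero of $\dot y$, so $\omega$ is smooth.
The symmetry $Y(w,\theta+\frac12)=-Y(w,\theta)$ now gives the claim for $Y$. Finally, $W$ is smooth because
\begin{equation}\label{eq:action}
\frac{W(w)}{\omega(w)}=\int_0^w\frac{\mathrm dw'}{\omega(w')};
\end{equation}
both sides equal the area enclosed by the orbit in the phase plane.

(ii) Let $\bar d(w)\ge0$ be the time average of $d(y)=y\phi'(y)-\phi(y)$.
The functions $\dot y^2$ and $y\phi'(y)$ have the same average, so $W=\frac23(w+\bar d)$ and $1/W\ge\frac32(1/w-\bar d/w^2)$.
For $|y|\le\Lambda/2$ we have
\[
d(y)=\int_0^{|y|}z\phi''(z)\dd z\le y^2+\frac\kappa4,\qquad|\phi'(y)|\le2\kappa .
\]
Also $\phi(y)\ge c\kappa|y|$ for $|y|\ge1$, with an absolute $c>0$.
Hence $c\kappa\Lambda/2\le w_*\le\kappa\Lambda$, and $\bar d(w)\le C(\kappa+w^2/\kappa^2)$ for $w\le w_*$. With absolute constants $C$ and $C'$,
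\[
\int_{w_*/\rho^2}^{w_*}\frac{\bar d(w)}{w^2}\dd w\le C\Bigl(\frac{\kappa\rho^2}{w_*}+\frac{w_*}{\kappa^2}\Bigr)\le C'\kappa^{-\beta_n}.
\]
This proves the inequality. If $\omega$ were constant, \eqref{eq:action} would give $W(w)=w$. The integral in (ii) would then be $2\log\rho$, which is impossible for large $\kappa$.

(iii) The function $Y(w,\cdot)$ is concave on $[0,\frac12]$ and symmetric about $\frac14$, where it takes its maximum $\hat y$.
So the moduli of the two components of $P_w$ add up to at least $\hat y$, and $\hat y/\sqrt2\le\|P_w\|\le\sqrt2\,\hat y$.
In the four quarters of a period, $P_w$ runs through four different quadrants with strictly monotone components, and $P_w'$ never vanishes.
Thus $P_w$ is a $\mathrm C^1$ embedding of $\R/\Z$, which gives the last inequality.
\end{proof}

We number the coordinates by $i=0,\dots,n-1$ and start from the function
\[
f_0(x)=\sum_{i=0}^{n-1}\rho^{-2i}\phi(\rho^ix_i).
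\]
The undamped motion of coordinate $i$ with energy $w$ is described by
\[
Y_i(w,\theta)=\rho^{-i}Y(\rho^{2i}w,\theta),\qquad\omega_i(w)=\omega(\rho^{2i}w),\qquad W_i(w)=\rho^{-2i}W(\rho^{2i}w).
\]
The curve is defined in three steps.

\emph{Frequencies.}
The range of $\omega$ contains an interval by Lemma~\ref{lem:osc}.
We choose $\Omega_p=\omega(\hat w_p)$, $p=0,\dots,7$, in this interval so that, for some $c>0$ and any four distinct indices $p_0,\dots,p_3$,
\begin{equation}\label{eq:dioph}
\max_{0\le l\le3}\dist(\Omega_{p_l}\tau,\Z)\ge c\min\{\tau,\tau^{-2/5}\}\qquad(\tau>0).
\end{equation}
Almost every choice of the $\Omega_p$ works.
Indeed, since $\sum_m m^{-6/5}<\infty$, the Borel--Cantelli lemma shows that for almost every choice there is $c'>0$ with
$\max_{1\le l\le3}\dist(m\Omega_{p_l}/\Omega_{p_0},\Z)\ge c'm^{-2/5}$ for all integers $m\ge1$.
Applying this to an integer $m$ nearest to $\Omega_{p_0}\tau$ gives \eqref{eq:dioph}; the case $m=0$ is immediate.

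\emph{Energies.}
We use a slow variable $\sigma$ and the total energy $\bar w(\sigma)=w_*\rho^{-2\sigma}$.
For $p=0,\dots,7$, the coordinates $2p$ and $2p+1$ form \emph{pair $p$}. We say that this pair \emph{rests} on the intervals
\[
I_{p,m}=\bigl[2p+\tfrac52,\ 2p-\tfrac12+n\bigr]+mn\qquad(m\in\Z).
\]
The gaps between them have length $3$. Since $n\ge16$, at most two pairs fail to rest at any given $\sigma$.

Choose smooth positive functions $\tilde w_0,\dots,\tilde w_{n-1}$ with $\tilde w_i(\sigma+n)=\Lambda^{-2}\tilde w_i(\sigma)$ and
\begin{equation}\label{eq:rest}
\tilde w_i=\Lambda^{-2m}\rho^{-2i}\hat w_p\quad\text{on }I_{p,m}\qquad(i=2p,\,2p+1).
\end{equation}
Let $0<\epsilon<1/4$. Multiplying all $\tilde w_i$ and $\hat w_p$ by a power of $\Lambda^{-2}$ leaves the $\Omega_p$ unchanged, so we may assume that $\sum_i\tilde w_i\le\epsilon\bar w$.
Take a smooth $n$-periodic partition of unity $\chi_0,\dots,\chi_{n-1}$ such that $\chi_i=1$ on $[i+\epsilon,i+1-\epsilon]$ and $\chi_i$ is supported in $(i-\frac12,i+\frac32)+n\Z$. Put
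\[
w_i=\tilde w_i+\chi_i\Bigl(\bar w-\sum_l\tilde w_l\Bigr).
\]
These functions add up to $\bar w$, have the same scaling as the $\tilde w_i$, and still satisfy \eqref{eq:rest}. Define $\sigma(t)$ by
\[
\sigma(1)=0,\qquad\dot\sigma=a(t)F(\sigma),\qquad F=\frac{\sum_iW_i(w_i)}{2\bar w\log\rho}.
\]
The function $F$ is smooth, positive and $n$-periodic. Therefore $\bar E(t)=\bar w(\sigma(t))$ satisfies
\begin{equation}\label{eq:Ebar}
\frac{\mathrm d\bar E}{\mathrm dt}=-a\sum_iW_i(w_i),\qquad\bar E(t)=\e^{-\gamma A(t)+\OO(1)},\qquad
\gamma=\frac{2n\log\rho}{\int_0^nF^{-1}\dd\sigma}.
\end{equation}
For $\sigma\in(i,i+1)$ we have $\sum_lW_l(w_l)\to W_i(\bar w)$ as $\epsilon\to0$.
By Fatou's lemma, the lower limit of $\int_i^{i+1}F^{-1}\dd\sigma$ is at least the integral in Lemma~\ref{lem:osc}(ii).
We can thus fix $\epsilon$ so that
\begin{equation}\label{eq:slow}
\gamma\le\frac{2\log\rho}{3\log\rho-2C_0\kappa^{-\beta_n}}\le\frac23+2nC_0\frac{\kappa^{-\beta_n}}{\log\kappa}<1 .
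\end{equation}

\emph{Phases.}
Put $\theta_i(t)=\int_1^t\omega_i(w_i(\sigma(s)))\dd s+\vartheta_i(\sigma(t))$, where $\vartheta_i=0$ unless $i\in\{1,3,\dots,15\}$.
On $I_{p,m}$ both coordinates of pair $p$ have frequency $\Omega_p$.
There we let $\vartheta_{2p+1}$ be the constant in $[0,1)$ for which $\theta_{2p+1}\equiv\theta_{2p}+\frac14\pmod1$.
Across the gaps we interpolate smoothly, with uniformly bounded derivatives up to order three. Our curve is
\begin{equation}\label{eq:curve}
x_i(t)=X_i(\sigma(t),\theta_i(t)),\qquad X_i(\sigma,\theta)=Y_i(w_i(\sigma),\theta)\qquad(t\ge1).
\end{equation}
From now on, constants may depend on everything except time.

\begin{lem}\label{lem:residual}
For the curve \eqref{eq:curve}, define
\[
U=\ddot x+a\dot x+\nabla f_0(x),\qquad H(t)=\int_t^\infty a\|\dot x\|^2\dd s-f_0(x(t))-\frac12\|\dot x(t)\|^2 .
\]
Then $U$ is locally Lipschitz, $\dot H=-\langle U,\dot x\rangle$, and (almost everywhere in the case of $\dot U$)
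\[
\|x\|+\|\dot x\|=\OO(\bar E^{1/2}),\qquad\|U\|+\|\dot U\|=\OO(a\bar E^{1/2}),\qquad H=\OO(a\bar E).
\]
Moreover, $f_0(x)+\frac12\|\dot x\|^2=\bar E+\OO(a\bar E)$.
\end{lem}

\begin{proof}
We abbreviate $\omega_i(w_i(\sigma))$ and $W_i(w_i(\sigma))$ to $\omega_i$ and $W_i$.
We have $X_i(\sigma+n,\theta)=\Lambda^{-1}X_i(\sigma,\theta)$.
By Lemma~\ref{lem:osc}(i), the derivatives of $X_i$ up to order two and their local Lipschitz constants are therefore $\OO(\bar E^{1/2})$.
The quantities $\dot\sigma$ and $\dot\theta_i-\omega_i$ are $\OO(a)$, and so are the second and third derivatives of $\sigma$ and $\theta_i$.

In $\ddot x_i$, the term $\omega_i^2\partial_\theta^2X_i$ cancels $\partial_if_0(x)$.
Each remaining term of $U_i$ is a derivative of $X_i$ of order at most two, multiplied by a factor that is $\OO(a)$ together with its derivative.
This gives the bounds for $U$.
Also $\dot x_i=\omega_i\partial_\theta X_i+\OO(a\bar E^{1/2})$, which gives the bound for $\dot x$ and the last assertion.
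The formula for $\dot H$ follows by differentiation.

It remains to estimate $H$. The function
\[
Z_i(\sigma,\theta)=\int_0^\theta\Bigl(\omega_i\,\partial_\theta X_i(\sigma,\theta')^2-\frac{W_i}{\omega_i}\Bigr)\dd\theta'
\]
is $\mathrm C^1$, has period $1$ in $\theta$, and satisfies $Z_i(\sigma+n,\theta)=\Lambda^{-2}Z_i(\sigma,\theta)$.
Hence $Z(t)=\sum_iZ_i(\sigma,\theta_i)$ is $\OO(\bar E)$, and $\|\dot x\|^2=\sum_iW_i+\dot Z+\OO(a\bar E)$.
Using \eqref{eq:Ebar} and integrating $a\dot Z$ by parts, we get
\[
\int_t^\infty a\|\dot x\|^2\dd s=\bar E(t)+\OO\Bigl(a(t)\bar E(t)+\int_t^\infty a^2\bar E\dd s\Bigr).
\]
By \eqref{eq:Ebar} again, $\int_t^\infty a^2\bar E\dd s\le a(t)\int_t^\infty a\bar E\dd s=\OO(a(t)\bar E(t))$. Thus $H=\OO(a\bar E)$.
\end{proof}

\begin{lem}\label{lem:separation}
There is $c>0$ such that, for $1\le s<t$,
\[
\|x(t)-x(s)\|\ge c\,a(s)^{2/5}\bar E(s)^{1/2}\min\{1,t-s\}.
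\]
\end{lem}

\begin{proof}
While $\sigma\in I_{p,m}$, the ratio $\Lambda^{-m}/\bar E^{1/2}$ is bounded above and below by positive constants, and
\[
(\rho^{2p}x_{2p},\,\rho^{2p+1}x_{2p+1})=\Lambda^{-m}P_{\hat w_p}(\theta_{2p}),\qquad\dot\theta_{2p}=\Omega_p .
\]
At least four of the eight pairs rest at both $\sigma(s)$ and $\sigma(t)$.
Suppose that one of them does so in two different intervals.
Since $\Lambda>4$, the first part of Lemma~\ref{lem:osc}(iii) gives $\|x(t)-x(s)\|\ge c\bar E(s)^{1/2}$, which suffices.

Otherwise four pairs rest throughout $[\sigma(s),\sigma(t)]$. Then $\sigma(t)-\sigma(s)\le n$, so $A(t)-A(s)$ is bounded.
Since $|\dot a|/a\le a/r$, the ratio $a(s)/a(t)$ is bounded too, and thus $t-s=\OO(1/a(s))$.
The second part of Lemma~\ref{lem:osc}(iii) and \eqref{eq:dioph} now give
$\|x(t)-x(s)\|\ge c\bar E(s)^{1/2}\min\{t-s,a(s)^{2/5}\}$, which implies the claim.
\end{proof}

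\begin{thm}\label{thm:sharp}
For each $n\ge16$ there are constants $C_n$ and $\kappa_n$ with the following property.
For all $\kappa\ge\kappa_n$, $\mu>0$, $r>0$ and $0<\alpha\le1$, there exist a $\mu$-strongly convex $f:\R^n\to\R$ with $\kappa\mu$-Lipschitz gradient and a solution of \eqref{eq:ode} such that
\[
\limsup_{t\to\infty}\e^{\gamma A(t)}\bigl(f(x(t))-f_*\bigr)>0\quad\text{for some}\quad
\gamma\le\frac23+C_n\frac{\kappa^{-\frac{n-2}{2(n-1)}}}{\log\kappa}.
\]
\end{thm}

\begin{proof}
The curve \eqref{eq:curve} is injective by Lemma~\ref{lem:separation}.
On $\Gamma=\{x(t):t\ge T\}$ we may therefore define $h_0(x(t))=H(t)$ and $h_1(x(t))=-U(t)$.
Let $T\le s<t$, $t'\in\{s,t\}$ and $\tau=\min\{1,t-s\}$. Lemma~\ref{lem:residual} gives
\begin{align*}
\|U(t)-U(s)\|&\le Ca(s)\bar E(s)^{1/2}\tau,\\
|H(t)-H(s)+\langle U(t'),x(t)-x(s)\rangle|&\le Ca(s)\bar E(s)\tau^2 .
\end{align*}
For $t-s\ge1$ this follows by estimating each term, since $a$ and $\bar E$ decrease.
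For $t-s<1$ we use the bound for $\dot U$ and write the second left-hand side as $|\int_s^t\langle U(t')-U,\dot x\rangle|$.

By Lemma~\ref{lem:separation}, the hypotheses of Whitney's theorem, including \eqref{eq:whitney}, hold with $M=\OO(a(T)^{1/5})$.
For large $T$ we thus obtain an extension $h$ with $1$-Lipschitz gradient.
The function $f=f_0+h$ is $1$-strongly convex, and its gradient is $\kappa$-Lipschitz.
Since $\nabla h(x)=-U$, the curve solves \eqref{eq:ode} on $[T,\infty)$.
As $\nabla f$ is Lipschitz, this solution extends backward to $(0,\infty)$.

Letting $t\to\infty$ gives $h(0)=0$ and $\nabla h(0)=0$, so $x_*=0$ and $f_*=0$.
By Lemma~\ref{lem:residual} and \eqref{eq:Ebar}, the energy is $E=\bar E(1+\OO(a))=\e^{-\gamma A+\OO(1)}$, with $\gamma$ as in \eqref{eq:slow}.
If $f(x(t))$ were $\oo(E(t))$, then $\dot E=-2a(E-f(x))=-(2-\oo(1))aE$, which contradicts $\gamma<1$.
Hence $\limsup_{t\to\infty}\e^{\gamma A(t)}f(x(t))>0$.
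\end{proof}

\begin{rem}\label{rem:last}
Let $\gamma_n(\kappa)$ be the supremum of the exponents $\gamma$ for which \eqref{eq:rate} holds for all $\mu$-strongly convex functions on $\R^n$ with $\kappa\mu$-Lipschitz gradient and all solutions.
For $n\ge16$, Theorems~\ref{thm:main} and~\ref{thm:sharp} give
\[
\gamma_n(\kappa)-\frac23=\Theta\Bigl(\frac{\kappa^{-\frac{n-2}{2(n-1)}}}{\log\kappa}\Bigr)\qquad(\kappa\to\infty),
\]
with constants depending only on $n$.
In particular $\gamma_n(\kappa)\to2/3$. So for every $r$ and $\alpha$, the exponent in \cite{TT} cannot be raised under strong convexity alone.
\end{rem}

\section{Conclusion}

We raised the exponent $2/3$ for the system \eqref{eq:ode} on strongly convex functions with a finite condition number, beyond what the flatness condition \eqref{eq:flat} can give.
The main tool was the volume of the sublevel sets, which ties different energy levels together and brings in the dimension.
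For $n\ge16$, the resulting gain has the optimal order in $\kappa$.

Some questions remain open.
We have not proved optimality for $3\le n\le15$; the construction needs sixteen coordinates only to keep the curve away from itself.
For $n=2$ we know that the gain is $\kappa^{-\oo(1)}$, but not its exact order.
Our constants $c_n$ are very small, and we made no attempt to optimize them.
It would also be interesting to find a similar dependence on the dimension for discrete algorithms.

\end{document}
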